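# The size of the Anderson–Darling test for comparing spectra under arbitrary cross-dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anderson–Darling test of Zhang and Tu compares two spectra through $L-1$ periodogram ratios taken at interlaced frequencies, a device meant to make dependence between the series irrelevant. We determine when it does so uniformly. For bivariate linear processes of length $T$ with a common Lipschitz spectrum and an unrestricted cross-spectrum, the size tends to the nominal level if and only if $L=o\{(T/\log T)^{4/5}\}$. On the boundary the limiting size is found exactly, and beyond it the size tends to one. Staggering the frequencies in blocks removes the restriction. For Gaussian series, about $T/4$ ratios can then be used if and only if the block length $h$ satisfies $T^{1/4}\ll h\ll T^{1/2}$. For innovations with four moments, only a power of $\log T$ is lost.

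## 1. Introduction

Two recordings whose spectra are to be compared are often dependent. The dependence may involve delays and echoes about which little is known, so it is useful to have a test whose level does not rest on it.

Periodogram ratios were used by Coates and Diggle (1986) for independent series. Eichler (2008), Dette and Paparoditis (2009) and Jentsch and Pauly (2015) allow dependence, with limit theorems for a fixed process whose whole spectral matrix is smooth. Nadin et al. (2026) obtain uniform error bounds, but for independent Gaussian series. Zhang and Tu (2018, 2022) take the numerator and the denominator of each ratio at slightly different frequencies. The ratios then resemble a sample from $F(2,2)$ without any estimation of the cross-spectrum, and the later paper tests this with the Anderson–Darling (A-D) statistic. Its limit theorem also concerns a fixed process, and allows any $L\gtrsim T^{1/2}$ with $L=o(T/\log T)$.

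Since the procedure never refers to the cross-spectrum, one may ask whether its size is controlled over all cross-spectra. We have not found this question in the literature. Unrestricted spectral nuisance parameters can force the size of a test to one (Preinerstorfer and Pötscher, 2016). Here the answer depends on $L$, and it has three parts.

First, the correlation left between numerator and denominator shifts exactly one principal component of the A-D statistic, the second. Second, the largest possible shift can be computed. This gives the threshold $(T/\log T)^{4/5}$ and the limiting size on it. Third, the threshold is caused by the interlacing, and a different assignment of the frequencies removes it. The results hold uniformly over square-summable filters with the stated marginal spectra. They need no smoothness of the innovation distribution, in contrast to the Edgeworth theory for rough functionals of the periodogram in Faÿ and Soulier (2001) and Faÿ (2010).

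Section 2 treats the interlaced test and Section 3 the block version. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix, where borrowed tools are credited as they appear. We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rightsquigarrow$ for convergence in distribution. Limits are taken as $T\to\infty$. The constant $C$ depends neither on $T$ nor on the process.

## 2. Comparing spectra at interlaced frequencies

### 2.1. Model

We observe, for $t=1,\dots,T$,
$$\mathbf x_t=(x_{1,t},x_{2,t})^\top=\sum_{j\in\mathbb Z}\Psi_jZ_{t-j},\qquad \sum_j\|\Psi_j\|^2<\infty,$$
where the $\Psi_j$ are real $2\times2$ matrices and the $Z_t$ are i.i.d. with mean zero and identity covariance. Put $\mathcal A(\omega)=\sum_j\Psi_je^{-\mathrm ij\omega}$ and $(f_{ij})=\mathcal A\mathcal A^*$, so that unit white noise has spectrum 1. Let $\gamma(j)=\mathbf E\,x_{1,t+j}x_{2,t}$.

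Fix $K\ge8$. The class $\mathcal P$ consists of the processes for which $\mathbf E\|Z_t\|^4\le K$ and each $f_{ii}$ lies in $[K^{-1},K]$ and is Lipschitz with constant $K$. Nothing is assumed about $f_{12}$. The null hypothesis is
$$\mathcal P_0=\{P\in\mathcal P:\ f_{11}=f_{22}\},$$
and $\mathcal G_0$ is its subclass with Gaussian innovations.

For measurable $g$ with $|g|\le1$ and $g(-\omega)=\overline{g(\omega)}$, let $P_g\in\mathcal G_0$ be the process with
$$\mathcal A=\begin{pmatrix}g&\sqrt{1-|g|^2}\\1&0\end{pmatrix}.\tag{2.1}$$
Both of its components are white noise, and $f_{12}=g$.

### 2.2. The test statistic

For $\omega_k=2\pi k/T$ define
$$d_i(k)=T^{-1/2}\sum_{t=1}^Tx_{i,t}e^{-\mathrm it\omega_k},\qquad c_{ij}(k,k')=\mathbf E\,d_i(k)\overline{d_j(k')}.$$
A *design* consists of $2n$ distinct integers $0<k_l<k_l'<T/2$, $l=1,\dots,n$, with both sequences increasing in $l$. Let $\hat F$ be the empirical distribution function of the ratios $|d_1(k_l)|^2/|d_2(k_l')|^2$, let $F(x)=x/(1+x)$, and put
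$$\hat A=n\int_0^\infty\frac{(\hat F-F)^2}{F(1-F)}\,\mathrm dF.$$
We set $\hat A=\infty$ if one of the ordinates vanishes. The test rejects when $\hat A$ exceeds $a_{1-\alpha}$, the $1-\alpha$ quantile of the limiting A-D distribution.

Zhang and Tu use the *interlaced design*. It has $n=L-1$ with $L\le T/4$, and $k_l,k_l'$ are the integers nearest to $(2l-1)T/(4L)$ and $2lT/(4L)$, with ties rounded down.

### 2.3. Sampling distribution

Define
$$\delta_l=\log\frac{c_{11}(k_l,k_l)}{c_{22}(k_l',k_l')},\qquad \rho_l=\frac{c_{12}(k_l,k_l')}{\{c_{11}(k_l,k_l)c_{22}(k_l',k_l')\}^{1/2}},$$
$$\nu_T=\frac1{\sqrt n}\sum_l\delta_l,\qquad \mu_T=\frac1{\sqrt n}\sum_l|\rho_l|^2,\qquad e_{lm}=|c_{12}(k_l,k_m')|+|c_{12}(k_l,-k_m')|.$$
Both the design and the process may change with $T$.

**Condition 2.1.**

- (a) $n\to\infty$, and either the innovations are Gaussian or $n=o(T/\log^{11}T)$.
- (b) $\max_l|\delta_l|=O(n^{-1/2})$.
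- (c) $\max_le_{ll}\to0$ and $\sum_{l,m}e_{lm}^2=o(n)$.

With independent standard normal variables $N_j$, put
$$Q(\nu,\mu)=\frac12\Big(N_1+\frac\nu{\sqrt3}\Big)^2+\frac16\Big(N_2+\frac\mu{\sqrt5}\Big)^2+\sum_{j\ge3}\frac{N_j^2}{j(j+1)}.$$
The law of $Q(0,0)$ is the limiting A-D distribution. For $a>0$, the probability $\mathbf P\{Q(\nu,\mu)>a\}$ is strictly increasing in $|\nu|$ and in $\mu\ge0$.

**Theorem 2.1.** *Consider a sequence of processes in $\mathcal P$ and of designs satisfying Condition 2.1. If $\nu_T\to\nu$ and $\mu_T\to\mu<\infty$, then $\hat A\rightsquigarrow Q(\nu,\mu)$. If $\mu_T\to\infty$, then $\hat A\to\infty$ in probability.*

### 2.4. Size under the null

**Theorem 2.2.** *Use the interlaced design, with $L\to\infty$ and $L/(T/\log T)^{4/5}\to c\in[0,\infty]$. Then*
$$\sup_{P\in\mathcal P_0}P(\hat A>a_{1-\alpha})\longrightarrow \mathbf P\Big\{Q\Big(0,\frac{64\,c^{5/2}}{25\pi^4}\Big)>a_{1-\alpha}\Big\},\tag{2.2}$$
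*where the right side is read as 1 if $c=\infty$. The limit is unchanged if the supremum is restricted to Gaussian moving averages of finite order whose two components are white noise. If $c=0$, the infimum over $\mathcal P_0$ also tends to $\alpha$.*

Thus the asymptotic size is $\alpha$ exactly when $L=o\{(T/\log T)^{4/5}\}$. Each of the finite moving averages in the theorem satisfies the model assumptions of Zhang and Tu (2022), so their limit theorem is not uniform over most of its range of $L$.

There is no conflict with their statement for a fixed process. Their assumption $\sum_j|j|^{1/2}\|\Psi_j\|<\infty$ gives $\rho_l=O(T^{-1/2})$ by Lemma A.1(b), and hence $\mu_T\to0$. If the weight $|j|^{1/2}$ is dropped, a single process can defeat the test.

**Corollary 2.1.** *Use the interlaced design with $L/T^{4/5}\to\infty$. There is a Gaussian process, not depending on $T$, with white-noise components and $\sum_j\|\Psi_j\|<\infty$, for which $\limsup P(\hat A>a_{1-\alpha})=1$.*

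## 3. An extension by staggering in blocks

### 3.1. The test statistic

In the interlaced design one number fixes both the spacing of the frequencies and the distance between numerator and denominator. We separate these two roles.

Take a real $q\ge1$ and an integer $p\ge1$, and assume that $h=pq=o(T)$. Let $n$ be the largest multiple of $p$ with $(2n+2)q\le T/2$, so that $n\sim T/(4q)$. Let $\kappa_j$ be the integer nearest to $jq$, for $j=1,\dots,2n$, with ties rounded down.

Cut this grid into consecutive runs of $p$ points. The odd runs supply the numerators, and the numerator $\kappa_j$ is paired with the denominator $\kappa_{j+p}$. We call this the $(p,q)$ *design*. Its lags $h_l=k_l'-k_l$ equal $\lfloor h\rfloor$ or $\lceil h\rceil$. The interlaced design is the case $p=1$, $q=T/(4L)$. The statistic and the critical value are unchanged.

### 3.2. Sampling distribution under the null and under local alternatives

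**Theorem 3.1.** *For the $(p,q)$ design, $\sup_{P\in\mathcal G_0}|P(\hat A>a_{1-\alpha})-\alpha|\to0$ if and only if*
$$n^{1/4}\log(2q)=o(h)\qquad\text{and}\qquad h=o(T/\sqrt n).\tag{3.1}$$
*If (3.1) fails, the upper limit of the size exceeds $\alpha$. If $q/\log^{11}T\to\infty$, the same statements hold with $\mathcal P_0$ in place of $\mathcal G_0$.*

The first requirement in (3.1) controls the cross-dependence, and the second controls the variation of the common spectrum. For $q=1$ they read
$$T^{1/4}\ll h\ll T^{1/2}.$$
In that case $n\sim T/4$, which is the largest number of ratios that any design can have.

**Theorem 3.2.** *Suppose that (3.1) holds. Consider processes in $\mathcal P$, Gaussian unless $q/\log^{11}T\to\infty$, with arbitrary cross-spectra and with $\log(f_{11}/f_{22})=n^{-1/2}\Delta$ for a fixed continuous function $\Delta$. Then*
$$\hat A\rightsquigarrow Q\Big(\frac1\pi\int_0^\pi\Delta(\omega)\,\mathrm d\omega,\ 0\Big).$$

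For Gaussian series the block test therefore detects such differences at order $T^{-1/2}$ when $\int\Delta\neq0$, with a limiting power that is free of the dependence. An interlaced test of correct size requires an order larger than $(\log T/T)^{2/5}$.

## 4. Examples

The examples are analytical. Let $x_{2,t}$ be Gaussian white noise, and let the first series contain an echo of it,
$$x_{1,t}=\theta x_{2,t-s}+\sqrt{1-\theta^2}\,Z_{2,t},\qquad 0<s<T,\quad 0<\theta\le1.$$
This is $P_g$ with $g(\omega)=\theta e^{-\mathrm is\omega}$. Lemma A.1(b) gives
$$|\rho_l|=\theta\,\frac{|\sin(\pi h_ls/T)|}{T\sin(\pi h_l/T)}.\tag{4.1}$$

*A pure delay.* Take $\theta=1$ and the interlaced design with $L\sim cT^{4/5}$ and $s\sim2L$. Then $\hat A\rightsquigarrow Q(0,16c^{5/2}/\pi^2)$. One delay thus produces the exponent $4/5$. The logarithm in Theorem 2.2 comes from a superposition of many echoes.

*A faint echo.* Take $L=T/4$, $s=T/2$ and $\theta=cT^{-1/4}$. Then $\hat A\rightsquigarrow Q(0,c^2/(2\pi^2))$, although the coherence tends to zero at every frequency. With $q=1$ and $p=\lceil T^{1/3}\rceil$, the block test uses asymptotically as many ratios, and its limit is $Q(0,0)$ for all $\theta$ and $s$.

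The distortion sets in slowly, since $\mathbf EQ(0,\mu)=1+\mu^2/30$. For $T=1024$, $L=256$, $s=512$ and $\theta=1$, formula (4.1) gives $\mu_T\approx1.6$, so $\mu_T^2/30$ is only about $0.09$. The threshold matters for long records.

## 5. Conclusion

Interlacing protects the A-D test against every cross-spectrum only when the number of ratios is of smaller order than $(T/\log T)^{4/5}$. Staggering in blocks extends the protection to the full set of Fourier frequencies for Gaussian series, and to nearly the full set otherwise. We close with three remarks on use and scope.

1. *Tuning.* The choice $L\approx T^{3/4}$ in the simulations of Zhang and Tu (2022) has $c=0$, so Theorem 2.2 shows it to be uniformly valid. To use more ratios, take $h\asymp T^{1/3}$. This satisfies (3.1) for every $q\le h$.

2. *Non-Gaussian innovations.* The exponent 11 is a product of the proof, and we do not claim that it is sharp. Some thinning is to be expected, because the fourth cumulant enters the empirical process of the full periodogram (Faÿ and Soulier, 2001). Theorem 2.2 is not affected by this restriction.

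3. *Time-varying spectra.* The maximum of A-D statistics over a growing number of time blocks would require moderate deviation versions of Theorem 2.1. We have not proved these.

## Appendix. Proofs

The lemmas are stated where they are needed and proved in Appendix A.3.

### A.1. Proof of Theorem 2.1

**Lemma A.1.** *Let $r$ be the distance from $k-k'$ to $T\mathbb Z$. The following hold uniformly over $\mathcal P$.*

- *(a) $|c_{ii}(k,k')-f_{ii}(\omega_k)\mathbb I(r=0)|\le C\log T/T$, and $K^{-1}\le c_{ii}(k,k)\le K$.*
- *(b) If $r\ge1$, then $|c_{12}(k,k')|\le C\|f_{12}\|_\infty\log(2r)/r$. Moreover $c_{12}(k,k')=\sum_{|j|<T}\gamma(j)w_j$, where*
$$|w_j|=\frac{|\sin(\pi rj/T)|}{T\sin(\pi r/T)}\le\min\Big(\frac{|j|}T,\frac1{2r}\Big).$$
- *(c) $d_i(k)=\sum_sa_sZ_s$ with $\sup_s\|a_s\|\le CT^{-1/2}\log T$.*

**Step 1: reduction.** Identify $\mathbb C^2$ with $\mathbb R^4$, and put
$$W_l=\{2/c_{11}(k_l,k_l)\}^{1/2}\,(d_1(k_l),d_2(k_l')).$$
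For $w=(u,v)\in\mathbb C^2$ let $Y(w)=\log(|u|^2/|v|^2)$. Let $\Lambda(y)=F(e^y)$ and $\mathbb H=L^2(\mathbb R)$, and define
$$\chi(w)=\mathbb I\{Y(w)\le\cdot\}-\Lambda\in\mathbb H.$$
The function $\chi$ is even, and $\|\chi(w)\|^2\le C+|Y(w)|$. Since $\Lambda'=\Lambda(1-\Lambda)$, the substitution $x=e^y$ gives
$$\hat A=\|G\|^2,\qquad G=n^{-1/2}\sum_l\chi(W_l).$$

Let $\Gamma$ be the covariance matrix of $W=(W_1,\dots,W_n)$, with $4\times4$ blocks $\Gamma_{lm}$. Then
$$\|\Gamma\|\le C,\qquad \|\Gamma-I\|_F^2=o(n),\qquad \max_l\|\Gamma_{ll}-I\|\to0.\tag{A.1}$$
The first bound holds because the covariance matrix of the data has norm at most $2K$ and the real Fourier vectors are orthogonal. The other two follow from Condition 2.1(b,c) and Lemma A.1(a). In particular,
$$\|\Gamma-I\|_F^2\le C\Big(\sum_l\delta_l^2+\frac{n^2\log^2T}{T^2}+\sum_{l,m}e_{lm}^2\Big).$$

Let $\Lambda_S$ be the distribution function of $Y$ under $N(0,S)$, so that $\Lambda_I=\Lambda$. Put
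$$M_T=n^{-1/2}\sum_l(\Lambda_{\Gamma_{ll}}-\Lambda),\qquad \psi_1=\Lambda(1-\Lambda),\qquad \psi_2=\Lambda(1-\Lambda)(2\Lambda-1).$$
Let $\mathbb B=B_0\circ\Lambda$, where $B_0$ is a Brownian bridge. We shall prove that, in $\mathbb H$,
$$M_T=-\nu_T\psi_1+\mu_T\psi_2+o(1+\mu_T),\tag{A.2}$$
$$G-M_T\rightsquigarrow\mathbb B.\tag{A.3}$$

By Anderson and Darling (1952), $\mathbb B=\sum_j\{j(j+1)\}^{-1/2}N_jv_j$. Here the $v_j$ are orthonormal and proportional to $\Lambda(1-\Lambda)P_j'(2\Lambda-1)$, with $P_j$ the Legendre polynomials. In particular $v_1=\sqrt6\,\psi_1$ and $v_2=\sqrt{30}\,\psi_2$. Hence $\|\mathbb B-\nu\psi_1+\mu\psi_2\|^2$ has the law of $Q(\nu,\mu)$. As $\nu_T$ is bounded, both assertions of the theorem follow from (A.2) and (A.3).

**Step 2: proof of (A.2).** Differentiation of the normal density shows that $S\mapsto\Lambda_S-\Lambda$ is a smooth $\mathbb H$-valued map near $I$. It is invariant under the rotations $w\mapsto e^{\mathrm i\vartheta}w$.

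Write $S=S^\circ+S'$, where $S^\circ$ is the average of $S$ over these rotations. The derivative at $S^\circ$ takes the same value in all rotations of the direction $S'$, and these rotations average to zero. The derivative in the direction $S'$ therefore vanishes, and
$$\|\Lambda_S-\Lambda_{S^\circ}\|\le C\|S'\|^2.$$

For $S=\Gamma_{ll}$ we have $\|S'\|\le C\{\log T/T+|c_{12}(k_l,-k_l')|\}$. The sums $k_l+k_l'$ are distinct points of $(0,T)$, so Lemma A.1(b) gives $\sum_l\|\Gamma_{ll}'\|^2\le C$.

The matrix $\Gamma_{ll}^\circ$ is the covariance of a circular complex normal pair with variance ratio $e^{\delta_l}$ and correlation $\rho_l$. For such a pair, $|u|^2-e^y|v|^2$ has the law of $\lambda_+E_1+\lambda_-E_2$. Here $E_1,E_2$ are independent standard exponentials, and $\lambda_+>0>\lambda_-$ are the eigenvalues of the Hermitian form. This variable is negative with probability $-\lambda_-/(\lambda_+-\lambda_-)$. Computing the trace and the determinant yields the classical formula (cf. Finney, 1938)
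$$\Lambda_{\Gamma_{ll}^\circ}(y)=\frac12+\frac{\sinh\{(y-\delta_l)/2\}}{2[\cosh^2\{(y-\delta_l)/2\}-|\rho_l|^2]^{1/2}}.$$
Taylor expansion in $(\delta_l,|\rho_l|^2)$ shows that this equals
$$\Lambda(y)-\delta_l\psi_1(y)+|\rho_l|^2\psi_2(y)+O\{(\delta_l^2+|\rho_l|^4)e^{-|y|}\}.$$
Summing over $l$ and using Condition 2.1(b,c) proves (A.2).

**Step 3: proof of (A.3) for Gaussian innovations.** Let $\xi\sim N(0,I_4)$.

**Lemma A.2.** *Let $W\sim N(0,\Gamma)$, where $\Gamma$ satisfies (A.1).*

- *(a) For measurable $\phi:\mathbb R^4\to\mathbb H$ and large $T$,*
$$\mathbf E\Big\|\sum_l\{\phi(W_l)-\mathbf E\phi(W_l)\}\Big\|^2\le C\sum_l\mathbf E\|\phi(W_l)\|^2.$$
- *(b) For real even $\phi\in C_c^\infty(\mathbb R^4)$,*
$$n^{-1/2}\sum_l\{\phi(W_l)-\mathbf E\phi(W_l)\}\rightsquigarrow N(0,\operatorname{var}\phi(\xi)).$$

Given $\epsilon>0$, choose an even, smooth, compactly supported $\chi_\epsilon$, with values in a finite-dimensional subspace of $\mathbb H$, such that $R=\chi-\chi_\epsilon$ satisfies $\mathbf E\|R(\xi)\|^4\le\epsilon^4$. The Cauchy–Schwarz inequality and (A.1) give $\mathbf E\|R(W_l)\|^2\le2\epsilon^2$ for large $T$.

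By (a), the contribution of $R$ to $G-M_T$ has mean square at most $C\epsilon^2$. By (b), the contribution of $\chi_\epsilon$ converges to a centred Gaussian element $\mathbb B_\epsilon$ with the covariance of $\chi_\epsilon(\xi)$. Since $\mathbb B_\epsilon\rightsquigarrow\mathbb B$ as $\epsilon\to0$, (A.3) follows from the usual approximation theorem (Billingsley, 1999, Theorem 3.2).

**Step 4: proof of (A.3) for general innovations.** Now $n=o(T/\log^{11}T)$. By Lemma A.1(c), $W_l=\sum_sB_{ls}Z_s$ with $\|B_{ls}\|_F\le b:=CT^{-1/2}\log T$. Put
$$\sigma=b\log T,\qquad \eta=\sigma\log T,\qquad \tau=T^{-1}\log^{10}T,\qquad J=[-2\log T,\,2\log T].$$
Let $\tilde W=W+\sigma\zeta$, where $\zeta$ is an independent standard normal vector, and let $W^*\sim N(0,\Gamma+\sigma^2I)$. The covariance of $W^*$ also satisfies (A.1).

Call a pair $l\neq m$ *regular* if $\|\Gamma_{lm}\|\le1/4$. By (A.1), only $o(n)$ pairs are irregular. For a regular pair and large $T$, the covariance of $(W_l,W_m)$ lies between $I/2$ and $2I$.

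**Lemma A.3.**

- *(a) For real $\phi\in C_c^\infty(\mathbb R^4)$ and $\Phi(w)=n^{-1/2}\sum_l\phi(w_l)$, we have $\mathbf Ee^{\mathrm i\Phi(\tilde W)}-\mathbf Ee^{\mathrm i\Phi(W^*)}\to0$.*
- *(b) For a regular pair and any measurable even $\phi:\mathbb R^8\to[-1,1]$,*
$$|\mathbf E\phi(\tilde W_l,\tilde W_m)-\mathbf E\phi(W_l^*,W_m^*)|\le C\tau.$$
*The same bound holds for a single index $l$.*

We first show that
$$\tilde G:=n^{-1/2}\sum_l\{\chi(\tilde W_l)-\mathbf E\chi(W_l^*)\}\,\mathbb I_J\rightsquigarrow\mathbb B.\tag{A.4}$$
The contribution of $\chi_\epsilon$ converges to $\mathbb B_\epsilon$, by Lemmas A.2(b) and A.3(a) and because $J$ increases to $\mathbb R$.

For the remainder, put $R_l=\{R-\mathbf ER(W_l^*)\}\mathbb I_J$. These functions are even, and $\sup_w\|R_l(w)\|^2\le C\log T$ for large $T$. Expand the square below into inner products. Apply Lemma A.3(b) to the diagonal terms and the regular pairs, and the Cauchy–Schwarz inequality to the $o(n)$ irregular pairs. This gives
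$$\mathbf E\Big\|n^{-1/2}\sum_lR_l(\tilde W_l)\Big\|^2\le\mathbf E\Big\|n^{-1/2}\sum_lR_l(W_l^*)\Big\|^2+Cn\tau\log T+o(1).$$
By Lemma A.2(a), the right side is at most $C\epsilon^2+o(1)$. This proves (A.4).

It remains to remove the added noise and the restriction to $J$. With probability tending to one,
$$\max_l\|\tilde W_l-W_l\|\le\eta\qquad\text{and}\qquad\max_l\|W_l\|\le\sqrt T,$$
the latter because $\sum_l\|W_l\|^2=O_p(n)$. We work on this event.

If $Y(W_l)$ is undefined or lies outside $J$, then one complex coordinate of $W_l$ has modulus at most $T^{-1/2}$. The same coordinate of $\tilde W_l$ then has modulus at most $2\eta$. By Lemma A.3(b), this happens for some $l$ with probability at most $Cn(\eta^2+\tau)\to0$. Thus, with probability tending to one, $|G(y)|\le\sqrt n\,e^{-|y|}$ for all $y\notin J$.

Let $M_T^*=n^{-1/2}\sum_l\mathbf E\chi(W_l^*)$. The density of $W_l^*$ is at most $C$ times that of $N(0,2I)$, so $|M_T^*(y)|\le C\sqrt n\,e^{-|y|}$. Hence $G-M_T^*$ is negligible outside $J$.

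For $y\in J$, define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=e^{y/2}$. The inequality $Y(u,v)\le y$ means $|u|\cos\vartheta-|v|\sin\vartheta\le0$, and the left side is 1-Lipschitz in $(u,v)$. So $\chi(W_l)$ and $\chi(\tilde W_l)$ can differ at $y$ only if $\tilde W_l$ belongs to
$$U_y=\{(u,v):\ \big||u|\cos\vartheta-|v|\sin\vartheta\big|\le\eta\}.$$
Comparison with $N(0,2I)$ gives $\mathbf P(W_l^*\in U_y)\le C\eta$, and $\mathbf P(W_l^*\in U_y,\,W_m^*\in U_y)\le C\eta^2$ for regular pairs, uniformly in $y$. By Lemma A.3(b),
$$\mathbf E\int_J\Big\{n^{-1/2}\sum_l\mathbb I(\tilde W_l\in U_y)\Big\}^2\mathrm dy\le C\{\eta+n(\eta^2+\tau)\}\log T\to0.$$
Therefore $G-M_T^*=\tilde G+o_p(1)$. Finally $\|M_T^*-M_T\|\le C\sqrt n\,\sigma^2\to0$, by the smoothness noted in Step 2. This proves (A.3) and the theorem. ∎

### A.2. Proofs of the results on size and power

**Lemma A.4.** *Consider the $(p,q)$ design, and put $\lambda_T=\sqrt n\,h^{-2}\log^2(2q)$.*

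- *(a) Condition 2.1(c) holds for any sequence in $\mathcal P$ if $h\to\infty$ or $\|f_{12}\|_\infty\to0$.*
- *(b) $\mu_T\le C\lambda_T$ on $\mathcal P$, and $\mu_T\ge\lambda_T/C$ for some process $P_g$.*
- *(c) If $q\to\infty$, the suprema of $\mu_T$ over $\mathcal P_0$ and over the processes $P_g$ are both asymptotic to $4\lambda_T/\pi^4$.*

We also use two simple facts. On $\mathcal P_0$, Lemma A.1(a) gives
$$\max_l|\delta_l|\le C(h+\log T)/T.\tag{A.5}$$
Under $P_g$ all $\delta_l$ vanish, and replacing $g$ by $\theta g$ multiplies $\mu_T$ by $\theta^2$.

**Proof of Theorem 2.2.** Here $h=q=T/(4L)$, and (A.5) gives $\max_l|\delta_l|=o(n^{-1/2})$.

Suppose that $c<\infty$. Then $q\to\infty$, and Condition 2.1 holds for every sequence in $\mathcal P_0$. By Lemma A.4(c),
$$\sup_{\mathcal P_0}\mu_T\sim\frac{64}{\pi^4}\,\frac{L^{5/2}\log^2(T/L)}{T^2}\longrightarrow\mu^*:=\frac{64\,c^{5/2}}{25\pi^4},$$
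since $\log(T/L)\sim\frac15\log T$ when $c>0$. For any sequence in $\mathcal P_0$, every subsequence has a further subsequence along which $\mu_T\to\mu\le\mu^*$. Along it, $\hat A\rightsquigarrow Q(0,\mu)$. This gives the upper bound in (2.2) and the assertion for $c=0$. A sequence $P_{g_T}$ with $\mu_T\to\mu^*$ gives the lower bound.

If $c=\infty$, then $\lambda_T\to\infty$. Fix $\mu>0$, take $g_T$ from Lemma A.4(b), and multiply it by $\theta_T\to0$ so that $\mu_T=\mu$. Condition 2.1 holds by Lemma A.4(a). The lower limit of the size is therefore at least $\mathbf P\{Q(0,\mu)>a_{1-\alpha}\}$, which tends to 1 as $\mu\to\infty$.

In both lower bounds, $g_T$ may be replaced by a Fejér mean of sufficiently high order. This does not increase $\|g_T\|_\infty$, and it changes $\mu_T$ by $o(1)$. By the Fejér–Riesz theorem, $1-|g_T|^2$ is then the squared modulus of a polynomial in $e^{-\mathrm i\omega}$ with real coefficients. Using that polynomial in place of the square root in (2.1) gives a finite moving average with the same law. ∎

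**Proof of Corollary 2.1.** For the echo with $\theta=1$ and $s=\lfloor T/(4h)\rfloor$ we have $h_ls/T\in(1/16,1/2)$. By (4.1),
$$|\rho_l|\ge1/(Ch)\quad\text{for all }l.\tag{A.6}$$
In the interlaced design this delay is $s=L$.

Choose $T_1<T_2<\cdots$, with $L_m=L(T_m)$, growing so fast that
$$L_m\ge m3^mT_{m-1},\qquad T_m\ge mT_{m-1}^2,\qquad 9^{-m}L_m^{5/2}/T_m^2\ge m.$$
Let $g(\omega)=\sum_{m\ge1}3^{-m}e^{-\mathrm iL_m\omega}$. Its coefficients sum to $1/2$, so the binomial series shows that the filter (2.1) is absolutely summable.

Take $T=T_m$ and apply Lemma A.1(b) with $r\ge1$. The echoes after the $m$th contribute nothing to $c_{12}(k,k')$. The earlier ones contribute at most $T_{m-1}/T_m$ in total, and the $m$th contributes at most $3^{-m}/r$. Hence
$$\max_le_{ll}^2+n^{-1}\sum_{l,l'}e_{ll'}^2\le C(9^{-m}+T_{m-1}^2/T_m)\to0.$$
By (A.6), $|\rho_l|\ge3^{-m}L_m/(CT_m)$ for large $m$. So $\mu_{T_m}\to\infty$, and Theorem 2.1 applies. ∎

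**Proof of Theorem 3.1.** Under (3.1) we have $h\to\infty$ and $\lambda_T\to0$. By (A.5) and Lemma A.4, every sequence in the class satisfies Condition 2.1 with $\nu_T\to0$ and $\mu_T\to0$. Theorem 2.1 gives sufficiency.

Suppose that the first part of (3.1) fails, so that $\lambda_T$ is bounded below along a subsequence. Scale the $g$ of Lemma A.4(b) so that $\mu_T$ equals a constant $\mu>0$. Along a further subsequence, either $h\to\infty$ or $h$ is bounded. In the second case $\lambda_T\to\infty$, and the scaling factor tends to zero. In both cases Lemma A.4(a) applies, and $\hat A\rightsquigarrow Q(0,\mu)$.

Suppose that the second part fails, so that $T/(h\sqrt n)$ is bounded along a subsequence. Take two independent Gaussian series with spectrum $e^{\theta|\omega|}$, where $\theta=\theta_0T/(h\sqrt n)$ and the constant $\theta_0>0$ is so small that $\theta\le1/2$. Then
$$\delta_l=-2\pi\theta h_l/T+O(\log T/T),$$
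so $-\sqrt n\,\delta_l$ lies between two positive constants. Along a further subsequence, $\hat A\rightsquigarrow Q(\nu,0)$ with $\nu\ne0$.

In either case the limiting rejection probability exceeds $\alpha$. ∎

**Proof of Theorem 3.2.** Lemma A.4 gives Condition 2.1(c) and $\mu_T\to0$. By Lemma A.1(a) and (3.1), $\sqrt n\,\delta_l=\Delta(\omega_{k_l})+o(1)$ uniformly in $l$. Since $h=o(T)$, the frequencies $\omega_{k_l}$ become uniformly distributed on $(0,\pi)$. Thus $\nu_T\to\pi^{-1}\int_0^\pi\Delta$, and Theorem 2.1 applies. ∎

### A.3. Some technical details

**Proof of Lemma A.1.** Let $D_T(\omega)=\sum_{t=1}^Te^{\mathrm it\omega}$, so that $|D_T(\omega)|\le CT/(1+T|\omega|)$ on $[-\pi,\pi]$. We have
$$c_{ij}(k,k')=\frac1{2\pi T}\int_{-\pi}^\pi f_{ij}(\omega)D_T(\omega-\omega_k)\overline{D_T(\omega-\omega_{k'})}\,\mathrm d\omega.\tag{A.7}$$
The kernel integrates to $\mathbb I(r=0)$ and is non-negative when $r=0$. Also $|f_{ii}(\omega)-f_{ii}(\omega_k)||D_T(\omega-\omega_k)|\le C$ and $\int|D_T|\le C\log T$. This proves (a).

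The $L^1$ norm of the kernel is at most
$$C\int_{\mathbb R}\frac{\mathrm dx}{(1+|x|)(1+|x-r|)}\le C\,\frac{\log(2r)}r,$$
which gives the first part of (b). Bounds of this type are familiar from Robinson (1995). In the time domain, the coefficient of $\gamma(j)$ is, up to a phase, $T^{-1}$ times a sum of $T-|j|$ consecutive powers of $e^{\mathrm i(\omega_{k'}-\omega_k)}$. Summing this geometric series gives the second part.

For (c), let $\mathcal A_i$ be the $i$th row of $\mathcal A$. Then
$$a_s=\frac1{2\pi\sqrt T}\int_{-\pi}^\pi\mathcal A_i(\omega)e^{-\mathrm is\omega}D_T(\omega-\omega_k)\,\mathrm d\omega,$$
and $\|\mathcal A_i\|^2=f_{ii}\le K$. ∎

**Proof of Lemma A.2.** Write $W=\Gamma^{1/2}X$ with $X$ standard normal.

(a) This is a form of Gebelein's inequality (cf. Veraar, 2009). It suffices to treat real $\phi$. Let $\Pi_l$ be the projection onto the span of the four rows of $\Gamma^{1/2}$ that define $W_l$. For large $T$,
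$$\sum_l\Pi_l=\Gamma^{1/2}\operatorname{diag}(\Gamma_{ll}^{-1})\Gamma^{1/2}\le2\|\Gamma\|I.$$
On the $j$th Wiener chaos, $j\ge1$, the operator $\mathbf E_l=\mathbf E(\cdot\mid W_l)$ acts as $\Pi_l^{\otimes j}\le\Pi_l\otimes I$ (Janson, 1997, Chapter 4). Hence $\sum_l\mathbf E(\mathbf E_lV)^2\le2\|\Gamma\|\mathbf EV^2$ for every centred $V$.

Take $V=\sum_l\phi_l$, where $\phi_l=\phi(W_l)-\mathbf E\phi(W_l)$. Then
$$\mathbf EV^2=\sum_l\mathbf E(\phi_l\,\mathbf E_lV)\le\Big(\sum_l\mathbf E\phi_l^2\Big)^{1/2}\big(2\|\Gamma\|\mathbf EV^2\big)^{1/2},$$
which proves (a).

(b) Put $\Phi(w)=n^{-1/2}\sum_l\phi(w_l)$. By the Gaussian Poincaré inequality,
$$\operatorname{var}\{\Phi(W)-\Phi(X)\}\le2\|\Gamma\|\,\mathbf E\|\nabla\Phi(W)-\nabla\Phi(X)\|^2+2\,\mathbf E\|(\Gamma^{1/2}-I)\nabla\Phi(X)\|^2.$$
The map $\nabla\phi$ is Lipschitz, and the vectors $\nabla\phi(X_l)$ are independent, bounded and centred. Both terms are therefore at most
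$$C_\phi n^{-1}\|\Gamma^{1/2}-I\|_F^2\le C_\phi n^{-1}\|\Gamma-I\|_F^2\to0.$$
The ordinary central limit theorem for $\Phi(X)$ completes the proof. ∎

**Proof of Lemma A.3(a).** We use Lindeberg's method (cf. Chatterjee, 2006), with the Bernoulli interpolation of Knowles and Yin (2017). Constants may depend on $\phi$.

Condition on $\zeta$, and regard $\Phi$ as a function $S(z)$ of the innovations. It is enough to obtain a uniform bound when finitely many innovations are present, and then pass to the limit.

Put $\beta_s=n^{-1}\sum_l\|B_{ls}\|_F^2$ and $\varrho=b\sqrt n\to0$. Then $\beta_s\le b^2$ and $\sum_s\beta_s\le C$. The derivatives with respect to $z_s$ satisfy, at every point,
$$\|\nabla_sS\|\le C\varrho,\qquad\|\nabla_s^2S\|\le C\sqrt n\,\beta_s,\qquad\|\nabla_s^3S\|\le C\varrho\beta_s,$$
$$\sum_s\|\nabla_sS\|^2\le\|\Gamma\|\,\|\nabla\Phi\|^2\le C.$$

Independently over $s$, let $X_s^t$ equal $Z_s$ with probability $t$, and a standard normal vector otherwise. The derivative in $t$ of $\mathbf Ee^{\mathrm iS(X^t)}$ is a sum over $s$. Its $s$th term is the change in expectation when the $s$th argument is switched from normal to $Z_s$.

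Let $S_0$, $V_s$ and $H_s$ be the value, gradient and Hessian in that argument at $z_s=0$, the other arguments being those of $X^t$. Then $S-S_0=V_s^\top z_s+r_s$, where
$$|r_s|\le C\sqrt n\,\beta_s\|z_s\|^2,\qquad|r_s-\tfrac12z_s^\top H_sz_s|\le C\varrho\beta_s\|z_s\|^3.$$
For real $a$ and $r$,
$$e^{\mathrm i(a+r)}=1+\mathrm ia-a^2/2+\mathrm ir+O(|a|^3+|ar|+r^2).$$
The first two moments of the two innovation laws agree, and their fourth moments are bounded. Hence the $s$th term is at most
$$C\,\mathbf E\big(\|V_s\|^3+\sqrt n\,\beta_s\|V_s\|+\varrho\beta_s+n\beta_s^2\big)\le C\varrho\,(\mathbf E\|V_s\|^2+\beta_s).$$
Finally $\|V_s-\nabla_sS(X^t)\|\le C\sqrt n\,\beta_s\|X_s^t\|$, so $\sum_s\mathbf E\|V_s\|^2\le C$. The derivative in $t$ is thus $O(\varrho)$, and (a) follows. ∎

**Proof of Lemma A.3(b).** Let $\varphi$ be the characteristic function of $(W_l,W_m)$, and let $\Sigma$ be its covariance matrix. For a small constant $c_0=c_0(K)$ and $\|z\|\le c_0/b$, expanding each factor of $\varphi$ gives
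$$\log\varphi(z)=-\tfrac12z^\top\Sigma z+\mathrm i\kappa(z)+O(b^2\|z\|^4),$$
where $\kappa$ is real and $|\kappa(z)|\le Cb\|z\|^3$. The term $\kappa$ affects the real part of $\varphi$ only at second order. Therefore
$$|\Re\varphi(z)-e^{-z^\top\Sigma z/2}|\le Cb^2(\|z\|^4+\|z\|^6)e^{-\|z\|^2/8}.$$

The even part of the density of $(\tilde W_l,\tilde W_m)$ has Fourier transform $\Re\varphi(z)\,e^{-\sigma^2\|z\|^2/2}$. Moreover,
$$\int_{\|z\|>c_0/b}e^{-\sigma^2\|z\|^2/2}\,\mathrm dz\le C\sigma^{-8}e^{-c_0^2\log^2T/4}=O(b^2).$$
By Fourier inversion, this even part is uniformly within $Cb^2$ of the density of $(W_l^*,W_m^*)$.

The latter density has mass $O(b^2)$ outside the ball of radius $\log T$. Both functions are probability densities, so their $L^1$ distance is at most $Cb^2\log^8T\le C\tau$. This proves (b). The argument for a single index is the same. ∎

**Proof of Lemma A.4.** (a) Grid points whose indices differ by $j$ are at least $jq/2$ apart. At most $Cn\min(1,j/p)$ pairs consisting of a numerator and a denominator have index difference $j$. Also, for $k,k'\in(0,T/2)$, the distance from $k+k'$ to $T\mathbb Z$ is at least $|k-k'|$. Lemma A.1(b) now gives
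$$\max_le_{ll}\le C\|f_{12}\|_\infty\frac{\log(2h)}h,\qquad\frac1n\sum_{l,m}e_{lm}^2\le C\|f_{12}\|_\infty^2\sum_{j\ge1}\min\Big(1,\frac jp\Big)\frac{\log^2(2jq)}{(jq)^2}.$$
The $j$th term of the series is bounded both by $C/h$ and by $C\log^2(2j)/j^2$. Dominated convergence proves (a).

(b, c) Insert the closed form of $D_T$ in (A.7) and use partial fractions. For $0<k<k'<T/2$,
$$c_{12}(k,k')=\frac{e^{\mathrm i\pi(k'-k)/T}}{T\sin\{\pi(k'-k)/T\}}\,\{\Theta(k')-\Theta(k)\},\tag{A.8}$$
where
$$\Theta(k)=\frac1{2\pi}\int_{-\pi}^\pi u(\omega_k+x)\cot(x/2)\,\mathrm dx,\qquad u(\omega)=f_{12}(\omega)\sin^2(T\omega/2).$$
This is the Cauchy-like form of a Toeplitz matrix in the Fourier basis (cf. Gohberg et al., 1995).

Put $x_0=\pi q/(2T)$. The intervals $I_j=(\omega_{\kappa_j}-x_0,\ \omega_{\kappa_j}+x_0)$ are disjoint and lie in $(0,\pi)$. Split $\Theta=\Theta_1+\Theta_2$ according as $|x|\le x_0$ or $|x|>x_0$.

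We first bound $\Theta_2$. It is the value at $\omega_k$ of a truncated conjugate function $\mathcal Hu$. The multipliers of $\mathcal H$ are, up to a constant factor, $\int_{x_0}^\pi\sin(jx)\cot(x/2)\,\mathrm dx$. They are uniformly bounded, so $\|\mathcal Hu\|_2\le C$. The truncated kernel has total variation $O(1/x_0)$, so $\mathcal Hu$ oscillates by at most $C$ on each $I_j$. Therefore
$$\sum_{j=1}^{2n}|\Theta_2(\kappa_j)|^2\le\frac{\|\mathcal Hu\|_2^2}{x_0}+Cn\le Cn.\tag{A.9}$$

For $\Theta_1$ we use
$$\frac1{2\pi}\int_{|x|\le x_0}\sin^2(Tx/2)\,|\cot(x/2)|\,\mathrm dx=\frac{\log q}\pi+O(1).\tag{A.10}$$
Since $|f_{12}|\le K$, (A.8)–(A.10) give $\mu_T\le C\lambda_T$ on $\mathcal P$.

On $\mathcal P_0$ we have $|f_{12}(\omega_k+x)|\le f_{11}(\omega_k)+K|x|$, and hence
$$|\Theta_1(k)|\le\pi^{-1}f_{11}(\omega_k)\log q+C.$$
The four numbers $f_{11}(\omega_{k_l})$, $f_{11}(\omega_{k_l'})$, $c_{11}(k_l,k_l)$ and $c_{22}(k_l',k_l')$ agree up to factors $1+o(1)$. If $q\to\infty$, then also $T\sin(\pi h_l/T)\sim\pi h$. Minkowski's inequality gives, uniformly on $\mathcal P_0$,
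$$\Big(\frac1n\sum_l|\rho_l|^2\Big)^{1/2}\le\{1+o(1)\}\frac{2\log q}{\pi^2h}.$$

For the lower bound, define a real even function $g$ as follows. On $I_j$ let $g(\omega)=\pm\operatorname{sign}(\omega-\omega_{\kappa_j})$, with the plus sign at denominators and the minus sign at numerators. Let $g=0$ elsewhere in $[0,\pi]$. Under $P_g$, (A.10) gives
$$\Theta_1(k_l')-\Theta_1(k_l)=\frac2\pi\log q+O(1).$$
By (A.8) and (A.9),
$$\Big(\frac1n\sum_l|\rho_l|^2\Big)^{1/2}\ge\frac{(2/\pi)\log q-C}{\pi\lceil h\rceil}.$$
This proves (c). It also proves the lower bound in (b) when $q$ exceeds a sufficiently large constant. For the remaining values of $q$, the echo in (A.6) gives that bound. ∎
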